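# Distributed User-Network Association with a Guarantee for Every User in Networks of Substitutable Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile that changes cell at will may obtain more throughput than one that stays in a single cell. We bound this advantage, and we show how the mobiles can reach a good static association with few handovers.

We consider non-interfering cells, each of which may operate at any point of a convex rate region. A region is *substitutable* when its maximum weighted sum-rate is a submodular function of the weights. Examples are time sharing, OFDMA with fixed powers, and MIMO uplinks with fixed covariances. Suppose that the region of each cell is an intersection of $k$ substitutable regions. Then every throughput vector achievable with unlimited handovers is achieved by a static association, for all users at once, up to the factor $K=42+7\lceil\log_2k\rceil$. The dependence on $k$ is optimal up to a factor $O(\log\log k)$.

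The proof is a distributed algorithm, based on repercussion utilities, that handles mobiles as they arrive. If $K$ times the demands of the mobiles are achievable, it meets every demand with at most three handovers per mobile on average. Given a constant-factor estimate of the optimum, it approximates the $\alpha$-fair optimum within $O(K)$, uniformly in $\alpha$. For proportional fairness no estimate is needed, and occasional global resets accommodate departures. We also deduce that, on Gaussian MIMO downlinks with a sum-power constraint, a static association loses at most an absolute constant factor.

**Keywords:** Distributed Algorithms, Hybrid Wireless Networks, Vertical Handover, Fairness, Repercussion Utilities, Substitutes.

## 1 Introduction

A multi-standard mobile is usually within reach of several cells, and each change of cell has a cost. One would like the mobiles to settle, by themselves and after few handovers, on a static association that is efficient and fair. Coucheney, Touati and Gaujal [1] approached this goal with *repercussion utilities*: the payoff of a mobile is her own utility minus the loss that she inflicts on the other users of her cell. Their analysis concerns local optima. They show by examples that the global optimum can be missed, and they measure the number of handovers by simulation.

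Local optimality does not protect individual users. Take identical cells that share a unit throughput equally. For every $\alpha>0$, the $\alpha$-fair utility of a cell is strictly concave in its number of users. The equilibria are then the associations in which nobody can move to a cell with at least two fewer users. Some of them leave a user with a vanishing fraction of her max-min fair throughput [2]. Moreover, even the best static association might be much worse than a schedule that keeps handing users over.

This paper addresses both difficulties when each station can choose its operating point in a rate region that is an intersection of $k$ substitutable regions. Its contributions are as follows.

- First, we prove that unlimited handovers are worth at most a factor $K=O(\log 2k)$, simultaneously for every user (Corollary 1). The factor does not depend on the numbers of users, cells, subcarriers or antennas. A loss of order $\log k/\log\log k$ is sometimes unavoidable (Proposition 6).
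- Second, we obtain this bound from a distributed algorithm, whose guarantee covers elastic utilities, real-time utilities and handover costs in one inequality (Theorem 1). It meets all demands that are achievable with slack $K$, using three handovers per mobile on average. Given an estimate of the optimum, it is $\alpha$-fair within $O(K)$ for every $\alpha$ (Corollary 2).
- Last, we treat departures under proportional fairness (Theorem 2). We also prove the existence of a static association with constant loss on Gaussian MIMO downlinks (Theorem 3).

A first family of earlier papers studies cells that share a single resource, such as airtime. It includes constant-factor rounding for max-min fairness [3], and algorithms for proportional and $\alpha$-fairness [4, 5]. For OFDMA cells, Hong and Garcia [6] use marginal-cost payoffs to obtain half of the optimal total throughput. This is a guarantee on the sum, and not on each user.

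A second family, in scheduling theory, contains the closest results. Time-sharing cells are unrelated machines [7], for which preemption is worth exactly a factor 4 [8]. Krishnaswamy, Li and Suriyanarayana [9] give online algorithms for these machines. They obtain ratio $2+\epsilon$ with $O_\epsilon(\log N)$ reassignments per job, or ratio $O(\log\log N/\log\log\log N)$ with $O(1)$ reassignments. For $k$ linear constraints per machine, Harris and Srinivasan [10] obtain $O(\log k/\log\log k)$ offline. Bamas, Garg and Rohwedder [11] lose a doubly logarithmic factor in a hypergraph matching problem whose divisible version corresponds to one OFDMA cell. Each of these works treats one particular form of region. Here a single constraint may be any substitutable region, including one with exponentially many facets or with a curved boundary.

The proof borrows several ideas. Monotone prices under substitutability go back to Kelso and Crawford [12], and we use the lattice arguments of Topkis [13]. Our support functions are submodular norms in the sense of [14], apart from degenerate links. Asking a newcomer to be worth twice what she displaces is a device from streaming matching [15, 16]. Geometric growth of prices with load is familiar from online load balancing [17]. The step that combines them here is to quote repercussions in a small slice of each cell, and to disconnect users according to the prices of the whole cell.

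## 2 Framework and Model

This section describes the cells, the two ways of using them that we compare, and the objectives.

### 2.1 Mobiles, cells and links

There are $N$ mobiles and finitely many cells. A *link* joins one mobile to one cell. Several links may join the same pair, to represent different channels or card settings. Mobile $n$ has a finite nonempty set $E_n$ of links.

As in [1], cells do not interfere with each other. Unlike in [1], a station is not tied to a fixed sharing rule: cell $i$ may give its links any rate vector in a set $R_i$.

### 2.2 Rate regions

A *region* on a finite set $E$ is a nonempty compact convex set $R\subset\mathbb R_+^E$ such that $0\le z'\le z\in R$ implies $z'\in R$. Its support function is
$$h_R(\mu)=\max_{z\in R}\mu\cdot z,\qquad \mu\in\mathbb R_+^E .$$
A vector $z\ge0$ belongs to $R$ if and only if $\mu\cdot z\le h_R(\mu)$ for all $\mu\geq 0$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and $1_e$ for the unit vector of link $e$.

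**Definition 1.** A region is *substitutable* if its support function is submodular:
$$h_R(\mu\vee\mu')+h_R(\mu\wedge\mu')\le h_R(\mu)+h_R(\mu').$$
A cell is *$k$-substitutable* if its region is an intersection of $k$ substitutable regions.

Where $h_R$ is smooth, its gradient is the rate vector chosen by weighted sum-rate scheduling. The definition then says that raising the weight of one link never increases the rate of another.

**Example 1.** Submodularity is preserved by sums and by rescaling coordinates. The following regions are substitutable.

1. *Time sharing.* The constraint $\sum_e z_e/r_e\le1$ gives $h_R(\mu)=\max_e r_e\mu_e$. A linear constraint that involves only some links is handled by capping the other rates at a large constant, which adds a linear term.
2. *OFDMA and opportunistic scheduling with fixed powers.* If link $e$ obtains rate $r_{e,s}$ from the whole of subcarrier or fading state $s$, then $h_R(\mu)=\sum_s\max_e r_{e,s}\mu_e$.
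3. *Polymatroids.* For a monotone submodular set function $\rho$ with $\rho(\emptyset)=0$, the constraints $\sum_{e\in A}z_e\le\rho(A)$ give $h_R(\mu)=\int_0^\infty\rho(\{e:\mu_e>t\})\,dt$. This covers Gaussian uplinks with successive decoding [18]. With several antennas and fixed covariances $Q_e$, one has $\rho(A)=\ln\det(I+\sum_{e\in A}H_eQ_eH_e^*)$.

Each additional linear constraint, such as a backhaul limit, increases $k$ by at most one. Different cells may use different technologies.

### 2.3 Static associations versus handovers

A *static association* is a rate vector $z\in\prod_iR_i$ in which each mobile has at most one link of positive rate. That rate is her throughput.

A *schedule* is a finitely supported probability distribution on static associations. It models time sharing between associations with free and unlimited handovers. A vector $T=(T_n)$ is *achievable* if it is the mean throughput vector of a schedule.

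### 2.4 Efficiency and fairness

Mobile $n$ has a connection cost $c_n>0$ and a utility $G_n:[0,\infty)\to[-\infty,\infty)$, which is nondecreasing and upper semicontinuous. Concavity is not required. A hard demand $x_n$ is expressed by $G_n=0$ on $[x_n,\infty)$ and $G_n=-\infty$ below $x_n$.

For $\alpha\ge0$, let $g_\alpha(y)=(y^{1-\alpha}-1)/(1-\alpha)$, with $g_1=\ln$. The $\alpha$-fair mean $M_\alpha(u)$ is defined by
$$g_\alpha(M_\alpha(u))=\frac1N\sum_ng_\alpha(u_n),$$
and $M_\infty(u)=\min_nu_n$. This mean is homogeneous of degree one. Let $M_\alpha^*$ be its maximum over achievable vectors.

## 3 Repercussions in Substitutable Regions

This section concerns a single region. We define the repercussion of a rate on a list of earlier requests (Section 3.1). We then show that requests which pay for their repercussions almost fit in a few copies of the region (Section 3.2). Finally, we use prices to select those that do fit (Section 3.3).

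### 3.1 Ledgers and repercussions

A *bid* $b$ consists of a link $e_b$, an amount $q_b\ge0$ and a unit price $\lambda_b\ge0$. Its *value* is $\lambda_bq_b$. A *ledger* $B$ is a finite sequence of bids, and $|B|$ denotes their total value. For $z\ge0$, put
$$V_B^R(z)=\max\Big\{\sum_b\lambda_by_b:\ 0\le y_b\le q_b,\ \ z+\sum_by_b1_{e_b}\in R\Big\},$$
with $V_B^R(z)=-\infty$ if $z\notin R$. We abbreviate $V_B^R(0)$ to $V_B^R$.

**Definition 2.** The *repercussion* of $z$ on $B$ is $D_B^R(z)=V_B^R-V_B^R(z)$.

This is the loss term in the utilities of [1], measured in weighted throughput.

We may write the constraint through $h_R$ and apply the minimax theorem, since $y$ ranges over a compact box. This gives
$$V_B^R(z)=\inf_{\mu\ge0}\Big\{h_R(\mu)-\mu\cdot z+\sum_bq_b(\lambda_b-\mu_{e_b})_+\Big\}.\tag{1}$$

**Proposition 1.** *Let $R$ be substitutable.*

1. *$D_B^R$ is convex and lower semicontinuous. It vanishes at $0$, and takes values in $[0,|B|]$ on $R$.*
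2. *Deleting bids, or reducing their amounts, does not increase $D_B^R(z)$.*
3. *$\sum_eD_B^R(z_e1_e)\le D_B^R(z)$.*

*Proof.* The first item follows from the definition, because $R$ is convex, compact and closed downwards.

The expression in braces in (1) is jointly submodular in $(\mu,\lambda,z)$. Indeed, so are $h_R(\mu)$, each $-\mu_ez_e$, and each $(\lambda_b-\mu_{e_b})_+$. Write $V(\lambda,z)$ for the infimum. Applying the submodular inequality to $(\mu,\lambda,z)$ and $(\mu',\lambda',z')$, and taking the infimum over $\mu$ and $\mu'$, gives
$$V(\lambda\vee\lambda',z\vee z')+V(\lambda\wedge\lambda',z\wedge z')\le V(\lambda,z)+V(\lambda',z').\tag{2}$$

Deleting a bid has the same effect as setting its price to zero. For $\lambda\le\lambda'$, $z\in R$ and $z'=0$, inequality (2) reads
$$V(\lambda,0)-V(\lambda,z)\le V(\lambda',0)-V(\lambda',z).$$
For $z\notin R$, both repercussions are infinite. This proves the second item for deletions. To reduce an amount, split the bid into two bids of the same price and delete one.

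Finally, take $\lambda=\lambda'$ and $z,z'$ with disjoint supports. Then (2) gives $D_B^R(z)+D_B^R(z')\le D_B^R(z+z')$. The third item follows by induction. ∎

### 3.2 Covered ledgers

Let $B_{<b}$ denote the bids that precede $b$.

**Definition 3.** A ledger is *covered* in a region $P$ if each bid is worth at least twice its repercussion on the earlier ones:
$$\lambda_bq_b\ge2D^P_{B_{<b}}(q_b1_{e_b}).$$

**Proposition 2.** *Let $B$ be covered in a substitutable region $P$.*

1. *If $B'$ is obtained from $B$ by reducing amounts, possibly to zero, then $V^P_{B'}\ge|B'|/2$.*
2. *For every integer $\ell\ge1$, $V_B^{\ell P}\ge(1-2^{-\ell})|B|$.*

*Proof.* Let $q'_b\le q_b$ be the reduced amounts. By the first two items of Proposition 1,
$$D^P_{B'_{<b}}(q'_b1_{e_b})\le D^P_{B_{<b}}(q'_b1_{e_b})\le\lambda_bq'_b/2 .$$
Serving $b$ in full therefore shows that appending it to $B'_{<b}$ raises the optimal value by at least $\lambda_bq_b'/2$. Summing over $b$ proves the first item.

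For the second, serve $B$ optimally in one copy of $P$. The unserved amounts form a reduced ledger of value at most $|B|/2$. Serve this ledger in a second copy, and continue. After $\ell$ copies, the unserved value is at most $2^{-\ell}|B|$. The sum of the $\ell$ rate vectors lies in $\ell P$ by convexity. ∎

### 3.3 Prices

For a substitutable region $R$, consider the dual function
$$\Phi_B(\mu)=h_R(\mu)+\sum_bq_b(\lambda_b-\mu_{e_b})_+ .$$
It attains its minimum over $\mu\geq0$, since truncating $\mu$ at the largest unit price does not increase it. By submodularity, its minimizers form a closed set that is stable under $\wedge$. Hence there is a least minimizer, which we call the *price vector* of $B$ in $R$.

A bid $b$ is *priced out* if $\lambda_b\le\mu_{e_b}$ for this vector $\mu$.

**Proposition 3.** *Let $R$ be substitutable.*

1. *Appending bids does not decrease any price. In particular, a priced-out bid stays priced out.*
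2. *The bids that are not priced out can all be served in full, simultaneously, in $R$.*
3. *Suppose that $B$ is covered in $P=R/L$, for an integer $L\ge2$. Then the priced-out bids have total value at most $2^{2-L}|B|$.*

*Proof.* Let $B'$ extend $B$, and let $\mu'$ and $\mu$ be their price vectors. The function $\Phi_{B'}-\Phi_B$ is nonincreasing. Using this fact and then submodularity,
$$0\le\Phi_{B'}(\mu\vee\mu')-\Phi_{B'}(\mu')\le\Phi_B(\mu\vee\mu')-\Phi_B(\mu')\le\Phi_B(\mu)-\Phi_B(\mu\wedge\mu').$$
Thus $\mu\wedge\mu'$ minimizes $\Phi_B$. Since $\mu$ is the least minimizer, $\mu\le\mu'$.

Next, put $S=\sum_bq_b(\lambda_b-\mu_{e_b})_+$, and let $y$ attain $V_B^R$. Then
$$V_B^R=\sum_b\lambda_by_b\le\sum_b\mu_{e_b}y_b+\sum_by_b(\lambda_b-\mu_{e_b})_+\le h_R(\mu)+S=V_B^R .$$
Equality forces $y_b=q_b$ whenever $\lambda_b>\mu_{e_b}$. This proves the second item.

For the third, we have
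$$Lh_P(\mu)+S=V_B^R\le|B|.$$
On the other hand, (1) and Proposition 2 give
$$(L-1)h_P(\mu)+S\ge V_B^{(L-1)P}\ge(1-2^{1-L})|B|.$$
Subtracting yields $h_P(\mu)\le2^{1-L}|B|$.

Let $O$ be the ledger of priced-out bids. All its terms $(\lambda_b-\mu_{e_b})_+$ vanish, so (1) gives $V_O^P\le h_P(\mu)$. The first item of Proposition 2 gives $|O|\le2V_O^P$. Hence $|O|\le2^{2-L}|B|$. ∎

## 4 Repercussion Utilities and the Algorithm

From now on, every cell is $k$-substitutable, with $R_i=\bigcap_{j=1}^kR_i^j$. We set
$$L=6+\lceil\log_2k\rceil,\qquad K=7L .$$
We describe the algorithm in Section 4.1 and analyze it in Section 4.2. Consequences for fairness and lower bounds follow.

### 4.1 The algorithm

Cell $i$ keeps $k$ ledgers $B_i^1,\dots,B_i^k$, initially empty. For a link $e$ of this cell and a rate $\tau\geq0$, its *quote* is
$$D_e(\tau)=\sum_{j=1}^kD_e^j(\tau),\qquad D_e^j(\tau)=D_{B_i^j}^{R_i^j/L}(\tau1_e).$$

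A mobile is *waiting* when she arrives, and again whenever she is disconnected. Waiting mobiles move one at a time, in any order. A move of mobile $n$ has three steps.

1. She chooses $e\in E_n$ and $\tau\ge0$ to maximize her repercussion utility
$$G_n(\tau)-3D_e(\tau).$$
If $\tau=0$, she stays idle from then on and the move ends.
2. Otherwise she connects on $e$ at rate $\tau$. The *budget* of this connection is
$$\beta=4c_n+3D_e(\tau).$$
The cell appends to its $j$-th ledger a bid on $e$, of amount $\tau$ and of value
$$\beta^j=2D_e^j(\tau)+\frac{4c_n+D_e(\tau)}k .$$
3. The cell computes the price vector of each ledger $B_i^j$ in the full region $R_i^j$. It disconnects every mobile whose current connection has a priced-out bid.

Bids are never erased, even when their owner has gone to another cell. Budgets are bookkeeping quantities and are not paid. A mobile communicates only with the cells that she can reach. A cell needs only its own regions and ledgers, restricted to the links seen so far.

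The construction has the following immediate properties.

- Each ledger $B_i^j$ is covered in $R_i^j/L$.
- The values of a connection satisfy $\sum_j\beta^j=\beta$ and $\beta^j\ge\beta/(3k)$.
- Quotes never decrease, by Proposition 1.
- After each move, the connected mobiles form a static association, by the second item of Proposition 3.

We compare the algorithm with a class of vectors slightly larger than the scaled achievable ones. The extra generality is used in Section 5.2.

**Definition 4.** A vector $x\ge0$ is a *benchmark* for a set of mobiles if there is a finitely supported random vector $z\in\prod_iR_i$ such that, for each of these mobiles,
$$\mathbb E\sum_{e\in E_n}(z_e-Lx_n)_+\ge6Lx_n .\tag{3}$$

If $T$ is achievable, then $T/K$ is a benchmark. Indeed, a schedule uses one link of mobile $n$ at a time, so the left side of (3) is at least $T_n-Lx_n=6Lx_n$.

Suppose that some benchmark has $G_n(x_n)>-\infty$ for all $n$. Then step 1 is always well defined. If $x_n>0$, inequality (3) gives a link $e\in E_n$ with $Lx_n1_e$ in the region of its cell. On this link $D_e(x_n)$ is finite, whatever the ledgers contain. If $x_n=0$, every link has $D_e(x_n)=0$. The maximum is attained because $G_n-3D_e$ is upper semicontinuous and equals $-\infty$ outside a compact interval.

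### 4.2 Properties of the algorithm

Fix a time between two moves, and consider the mobiles that have moved at least once. We use the following notation.

- $\tau_n$ is the rate chosen in the latest move of mobile $n$.
- $\beta_n$ is the budget of that move, with $\beta_n=0$ if she is idle.
- $A_n$ is the number of connections that she has made.
- $\Gamma=\sum_{i,j}|B_i^j|$ is the total budget of all connections made so far.

The first proposition shows that abandoned connections account for a small part of $\Gamma$.

**Proposition 4.** $\sum_n\beta_n\ge\frac34\Gamma$.

*Proof.* A connection that is not the latest move of its owner has a bid that was priced out. That bid is still priced out, and the budget of the connection is at most $3k$ times its value. By the third item of Proposition 3, applied to every ledger,
$$\Gamma-\sum_n\beta_n\le3k\,2^{2-L}\,\Gamma\le\frac{12}{64}\,\Gamma\le\frac14\,\Gamma .\qquad∎$$

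The second proposition shows that the rates of a benchmark remain cheap in total.

**Proposition 5.** *Let $x$ be a benchmark for a set of mobiles, and let $d_n=\min_{e\in E_n}D_e(x_n)$, computed with the current quotes. Then $\sum_nd_n\le\Gamma/6$, where the sum is over that set.*

*Proof.* Mobiles with $x_n=0$ have $d_n=0$ and can be ignored. For the others, $d_n$ is finite, as noted above. The quote $D_e$ is nonnegative, convex and zero at $0$. Hence, for $e\in E_n$ and $y\ge0$,
$$D_e(y)\ge d_n\,(y/x_n-1)_+ .$$

Let $z$ be as in (3). In every realization, the restriction of $z/L$ to cell $i$ lies in each $R_i^j/L$. The first and third items of Proposition 1, summed over all ledgers, give
$$\sum_eD_e(z_e/L)\le\Gamma .$$
Taking expectations and using (3),
$$\Gamma\ge\sum_nd_n\,\mathbb E\sum_{e\in E_n}\Big(\frac{z_e}{Lx_n}-1\Big)_+\ge6\sum_nd_n .\qquad∎$$

We can now state the main result.

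**Theorem 1.** *Let all cells be $k$-substitutable, and let the utilities and costs be as in Section 2.4. Assume that some benchmark gives finite utility to every mobile. Mobiles may arrive in any order, and do not depart.*

*Then the algorithm makes finitely many moves. Whenever no mobile is waiting, the rates $\tau_n$ form a static association, and*
$$\sum_n\big(G_n(\tau_n)-c_nA_n\big)\ \ge\ \sum_n\big(G_n(x_n)-4c_n\big)\tag{4}$$
*for every benchmark $x$ of the mobiles present. In particular, (4) holds for $x=T/K$, for every achievable $T$.*

*Proof.* We prove (4) between any two moves, for the mobiles that have already moved. We may assume that its right side is finite.

Let $\delta_n$ be the quote that mobile $n$ accepted in her latest move, with $\delta_n=0$ if she is idle. In both cases, $3\delta_n\ge\beta_n-4c_n$. At that move she could have chosen the rate $x_n$ on any of her links. Quotes have not decreased since then, so
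$$G_n(\tau_n)-3\delta_n\ge G_n(x_n)-3d_n .$$
It follows that
$$G_n(\tau_n)\ge G_n(x_n)-4c_n+\beta_n-3d_n .\tag{5}$$

Sum (5) over $n$ and apply Propositions 4 and 5:
$$\sum_nG_n(\tau_n)\ge\sum_n\big(G_n(x_n)-4c_n\big)+\frac34\Gamma-\frac12\Gamma .$$
Each connection of mobile $n$ has budget at least $4c_n$. Hence $\Gamma/4\ge\sum_nc_nA_n$, which proves (4).

The chosen rates lie in a bounded set, so each $G_n(\tau_n)$ is bounded above. Applying (4) to a benchmark of finite utility therefore bounds $\sum_nc_nA_n$ uniformly in time. Each mobile makes at most one move that is not a connection. The number of moves is thus finite.

Finally, when no mobile is waiting, every mobile is either idle or connected at her latest rate. These rates form a static association by Section 4.1. ∎

### 4.3 Individual guarantees and fairness

**Corollary 1.** *Let all cells be $k$-substitutable.*

1. *For every achievable $T$, there is a static association that gives every mobile $n$ at least $T_n/K$.*
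2. *Suppose that the mobiles have hard demands $x_n>0$ and that $Kx$ is achievable. Then the algorithm meets every demand, and its numbers of handovers satisfy*
$$\sum_nc_n(A_n-1)\le3\sum_nc_n .$$

*Proof.* With hard demands, the right side of (4) equals $-4\sum_nc_n$. Hence every $G_n(\tau_n)$ equals $0$, and $\sum_nc_nA_n\le4\sum_nc_n$. This proves the second item. The first follows by taking $x=T/K$ and leaving idle the mobiles with $T_n=0$. ∎

The first item is stronger than an approximation of any single fairness criterion, since it preserves a whole throughput vector up to one scalar. For elastic traffic, the mobiles can also choose their own rates, without computing $T$.

**Corollary 2.** *Let all cells be $k$-substitutable. Let $\alpha\in[0,\infty]$, $\epsilon\in(0,1)$ and $0<M\le M^*_\alpha/K$.*

*For finite $\alpha$, run the algorithm with $G_n(y)=g_\alpha(y/M)$ and $c_n=\epsilon/4$. For $\alpha=\infty$, use hard demands equal to $M$ and equal costs. The final association satisfies*
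$$M_\alpha(\tau)\ge(1-\epsilon)M,\qquad\frac1N\sum_nA_n\le4+\frac{4M_\alpha^*}{\epsilon M}.$$

*Proof.* The case $\alpha=\infty$ follows from Corollary 1. For finite $\alpha$, apply (4) to $T/K$, where $T$ attains $M_\alpha^*$. Writing $\bar A$ for the mean of the $A_n$ and using homogeneity,
$$g_\alpha\big(M_\alpha(\tau)/M\big)-\frac\epsilon4\bar A\ \ge\ g_\alpha\big(M_\alpha^*/(KM)\big)-\epsilon\ \ge\ -\epsilon .$$
By concavity, $g_\alpha(y)\le y-1$. This gives the first bound. The second follows from the same inequality and from $M_\alpha(\tau)\le M_\alpha^*$. ∎

For example, take $M\ge M_\alpha^*/(2K)$ and $\epsilon=1/2$. The loss is then at most $4K$, with $O(K)$ connections per mobile on average. Neither bound depends on $\alpha$ or on the size of the network.

### 4.4 Static optimum versus scheduled optimum

Some loss is unavoidable even when $k=1$. Correa, Skutella and Verschae [8] construct unrelated machines for which the ratio of nonpreemptive to preemptive optimal makespan is arbitrarily close to 4.

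View machines as time-sharing cells, with link rates equal to the inverse processing times. A preemptive schedule of length $C$ gives each mobile throughput $1/C$. A static association that gives each mobile throughput $y$ is an assignment of makespan at most $1/y$. The best possible factor for $k=1$ therefore lies between 4 and 42.

The next result shows that the loss must grow with $k$. Its example has several links between each mobile and the same station.

**Proposition 6.** *For every integer $t\ge3$, there is a $k$-substitutable cell with $k=t^t$ that has the following properties. A schedule gives every mobile at least $1/3$, while every static association gives some mobile at most $1/t$. The loss is thus at least $\ln k/(3\ln\ln k)$.*

*Proof.* Take the complete $t$-ary tree of depth $t$. Each internal node is a mobile, and her links are the edges to her children. Along every path from the root to a leaf, the rates must sum to at most 1. These are $t^t$ linear constraints.

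In a static association, start at the root and repeatedly follow the link used by the current mobile. If some mobile on the way is idle, she receives nothing. Otherwise we obtain $t$ used links on one path, and one of them has rate at most $1/t$.

For the schedule, let every mobile pick one of her links uniformly and independently. Give that link rate 1 if no edge between the root and the mobile has been picked, and rate 0 otherwise. On any path, only the first picked edge has positive rate, so the constraints hold. Each mobile is served with probability at least $(1-1/t)^{t-1}>1/3$.

Finally, $t=\ln k/\ln t\ge\ln k/\ln\ln k$. ∎

## 5 Further Scenarios

This section applies the analysis to two situations outside Theorem 1: mobiles that leave, and downlinks in which users share a power budget.

### 5.1 Arrivals and departures

Under max-min fairness, departures can force polynomially many reassignments per event on any algorithm with a constant ratio, already for time-sharing cells [9]. Proportional fairness behaves better.

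Run the algorithm with $G_n=\ln$ and $c_n=1/4$. A departing mobile leaves her bids in the ledgers and makes no further move. A *reset* occurs as soon as the number of departures since the previous reset exceeds the number of mobiles present. All ledgers are then emptied, and all mobiles become waiting. This reset is the only global operation.

**Theorem 2.** *Let all cells be $k$-substitutable, and let each mobile have a link that can carry a positive rate. Whenever no mobile is waiting, the mobiles present satisfy*
$$M_1(\tau)\ge M_1^*/(21K).$$
*The total number of connections is at most $8/3$ times the total number of arrivals and departures.*

*Proof.* Every move has a finite optimum and chooses a positive rate $\tau$. Compare this choice with $\theta\tau$ on the same link, for $0<\theta<1$. Since $D_e(\theta\tau)\le\theta D_e(\tau)$, optimality gives
$$3(1-\theta)D_e(\tau)\le-\ln\theta .$$
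Letting $\theta\to1$ gives $3D_e(\tau)\le1$. Every budget therefore lies in $[1,2]$.

Consider a period between resets. Let $p$ be the number of mobiles present and $p'$ the number that have left during the period. Proposition 4 remains valid when its sum includes the latest moves of the departed mobiles. The number of connections in the period is thus at most
$$\Gamma\le\tfrac43\cdot2(p+p').$$
Each of these $p+p'$ mobiles either arrived during the period or was carried over by the last reset. Those carried over are fewer than the departures of the preceding period. Summing over periods proves the bound on connections.

When no mobile is waiting, $p'\le p$. Let $T$ attain $M_1^*$ for the mobiles present, and sum (5) over them with $x=T/K$. Their latest budgets sum to at least $\frac34\Gamma-2p'$, and Proposition 5 applies to them. Hence
$$\sum_n\ln\tau_n\ge\sum_n\ln(T_n/K)-p-2p'+\Gamma/4\ge\sum_n\ln(T_n/K)-3p .$$
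The result follows because $\exp(3)<21$. ∎

### 5.2 Gaussian MIMO downlinks

Consider a Gaussian MIMO broadcast channel with channel matrices $H_n$, unit noise and total power $\Pi$. By [19, 20], its capacity region consists of the vectors $u\ge0$ for which there are positive semidefinite matrices $Q_n$ satisfying
$$\sum_n\operatorname{tr}Q_n\le\Pi,\qquad\sum_{n\in A}u_n\le\ln\det\Big(I+\sum_{n\in A}H_n^*Q_nH_n\Big)\quad\text{for all }A.\tag{6}$$
We do not claim that this region is substitutable. Instead, we reduce it to two substitutable constraints on an enlarged set of links.

**Theorem 3.** *Let every cell be a Gaussian MIMO downlink with a sum-power constraint, with any numbers of antennas. For every achievable $T$, there is a static association that gives every mobile at least $T_n/4802$.*

*Proof.* Discard the mobiles with $T_n=0$, and put $a_n=T_n/2$. In outcome $\omega$ of a schedule achieving $T$, let $u_n(\omega)$ be the rate of mobile $n$. Let $Q_n(\omega)$ be her matrix in (6), for the cell that she uses. Put
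$$m_n(\omega)=\lfloor u_n(\omega)/a_n\rfloor,\qquad\text{so that}\qquad\mathbb E\,m_n\ge1 .$$

Build an auxiliary network as follows. For each $\omega$ and $n$, create $m_n(\omega)$ links from mobile $n$ to the cell that she uses in $\omega$. Each of them carries the matrix $Q_e=Q_n(\omega)/m_n(\omega)$. Write $n(e)$ for the owner of link $e$. In each cell, impose
$$\sum_{e\in A}z_e\le\ln\det\Big(I+\sum_{e\in A}H_{n(e)}^*Q_eH_{n(e)}\Big)\ \text{ for all }A,\qquad\sum_e\frac{z_e}{a_{n(e)}}\operatorname{tr}Q_e\le\Pi .$$
These are a polymatroid and a linear constraint. Thus $k=2$, $L=7$ and $K=49$.

In outcome $\omega$, give rate $a_n$ to each link created for $(\omega,n)$, and rate zero to all other links. The linear constraint holds by (6). For the polymatroid constraint, consider the function
$$\theta\mapsto\ln\det\Big(I+\sum_n\theta_nH_n^*Q_n(\omega)H_n\Big)-\sum_n\theta_nu_n(\omega),$$
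where the sums run over the mobiles in the cell. It is concave, and by (6) it is nonnegative at the vertices of the unit cube. It is therefore nonnegative on the whole cube. Take $\theta_n$ to be the fraction of the links of $(\omega,n)$ that belong to $A$. This gives the constraint for $A$, since links from other outcomes only increase its right side.

With $x_n=a_n/49$, the left side of (3) equals $6Lx_n\,\mathbb E\,m_n$. Hence $x$ is a benchmark. Theorem 1, applied with hard demands $x_n$, selects one link per mobile such that the rates $a_n/49$ satisfy both auxiliary constraints. In particular, the selected matrices in each cell have total trace at most $49\Pi$.

Divide these matrices and rates by 49. The power constraint in (6) now holds. So do the rate constraints, because $\ln\det(I+X/49)\ge\frac1{49}\ln\det(I+X)$ for positive semidefinite $X$. Each mobile receives $a_n/49^2=T_n/4802$. ∎

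This last theorem is an existence statement, since the auxiliary links are built from the schedule.

## 6 Conclusion and Future Works

For non-interfering cells defined by a bounded number of substitutable constraints, a static association preserves a constant fraction of the scheduled throughput of every user. When the demands leave that much slack, the mobiles can find such an association from repercussion quotes alone, with three handovers each on average.

The constants are worst-case bounds and have not been optimized or tested by simulation. The handover bounds are averages, we give no bound on the number of parallel rounds, and the final association need not be a Nash equilibrium. It remains to determine the exact loss for $k=1$, and to close the gap between $\log k/\log\log k$ and $\log k$.

## References

[1] P. Coucheney, C. Touati, B. Gaujal. A distributed algorithm for fair and efficient user-network association in multi-technology wireless networks. INRIA RR-6653, arXiv:0809.3091.

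[2] M. Gairing, T. Lücking, M. Mavronicolas, B. Monien. The price of anarchy for restricted parallel links. *Parallel Processing Letters*, 2006.

[3] Y. Bejerano, S.-J. Han, L. Li. Fairness and load balancing in wireless LANs using association control. *MobiCom*, 2004.

[4] Q. Ye, B. Rong, Y. Chen, M. Al-Shalash, C. Caramanis, J. G. Andrews. User association for load balancing in heterogeneous cellular networks. arXiv:1205.2833.

[5] V. Singh, N. Prasad, M. Arslan, S. Rangarajan. Optimizing user association and activation fractions in heterogeneous wireless networks. arXiv:1503.06515.

[6] M. Hong, A. Garcia. Mechanism design for base station association and resource allocation in downlink OFDMA network. arXiv:1204.6105.

[7] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.

[8] J. R. Correa, M. Skutella, J. Verschae. The power of preemption on unrelated machines and applications to scheduling orders. *Mathematics of Operations Research*, 2012.

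[9] R. Krishnaswamy, S. Li, V. Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. arXiv:2211.16216.

[10] D. G. Harris, A. Srinivasan. The Moser–Tardos framework with partial resampling. *Journal of the ACM*, 2019.

[11] É. Bamas, P. Garg, L. Rohwedder. The submodular Santa Claus problem in the restricted assignment case. arXiv:2011.06939.

[12] A. S. Kelso, V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.

[13] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[14] K. Patton, M. Russo, S. Singla. Submodular norms with applications to online facility location and stochastic probing. *APPROX*, 2023.

[15] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, J. Zhang. On graph problems in a semi-streaming model. *Theoretical Computer Science*, 2005.

[16] A. Chakrabarti, S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 2015.

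[17] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 1997.

[18] D. N. C. Tse, S. V. Hanly. Multiaccess fading channels, Part I. *IEEE Transactions on Information Theory*, 1998.

[19] S. Vishwanath, N. Jindal, A. Goldsmith. Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels. *IEEE Transactions on Information Theory*, 2003.

[20] H. Weingarten, Y. Steinberg, S. Shamai. The capacity region of the Gaussian multiple-input multiple-output broadcast channel. *IEEE Transactions on Information Theory*, 2006.
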